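# Friend Recommendation for Social Influence Maximization: A Short Proof Without Propagation Paths

Claude

*Autonomous unpublished manuscript*

***Abstract*—A user of an online social network can reach a larger audience by acquiring new friends. Zheng and Wu asked which $k$ friends should be recommended for this purpose, under the independent cascade model with fixed acceptance probabilities and edge weights. Their main result is that the problem is NP-hard, its objective is submodular, and the greedy algorithm with exact spread values has a ratio of $1-\frac1e$. We give a short, self-contained proof of all three parts. Once the random outcomes are drawn in advance, as in Kempe, Kleinberg, and Tardos, recommendations affect only the first step of the cascade. Every later step applies one fixed map that preserves unions. Both submodularity and the greedy ratio follow directly. The argument streamlines the classic one: it needs no analysis of propagation paths and no general theorem on submodular maximization.**

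***Index Terms*—Friend recommendation, independent cascade, submodularity, greedy approximation.**

## I. Introduction

Online Social Networks (OSNs) routinely suggest new friends to their users. For a shop owner or an artist, the value of a suggestion lies in the additional people it brings within reach. Zheng and Wu [1] modeled this goal as follows: recommend at most $k$ people to a user $v_0$, so that the expected number of people influenced by $v_0$ is as large as possible. A recommended person may decline the friend request.

Their central claim is that recommendations have diminishing returns. They argue by considering overlaps among propagation paths, but they do not derive the required inequality. A small example suggests that paths are an inconvenient tool. Suppose that each of two candidates, $a$ and $b$, is influenced with probability $\frac12$ when recommended. Each then influences a third user, $c$, with certainty. Recommending $a$ reaches $c$ with probability $\frac12$, and adding $b$ raises this probability by only $\frac14$. Returns diminish although the two paths have no edge in common.

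We follow the set of influenced users through time instead. All new edges leave $v_0$, and $v_0$ acts only once. After the first step, therefore, the rule that updates this set is the same for all recommendations.

This paper offers the following, for the independent cascade model with fixed probabilities:

- We prove monotonicity and submodularity together from one formula. The proof covers every directed graph, all weights, and all acceptance probabilities. It holds for each target user separately.
- We obtain the ratio $1-\frac1e$ from the same formula by a union bound. As in [1], this ratio assumes that the greedy algorithm is given exact spread values.
- For completeness, we include a short NP-hardness reduction in which every probability equals one.

The coupling and the greedy recurrence that we use are classic. Our contribution is a shorter route between them.

Section II reviews earlier proofs, and Section III states the model. Section IV contains the entire proof. Section V compares it with the classic approaches, and Section VI concludes.

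## II. Related Work

**Social Influence Propagation.** Kempe et al. [2] proved that the spread is submodular in the seed set. They draw all edge outcomes in advance, show that the influenced nodes are those reachable along successful ("live") paths, and take a union over the seeds. We borrow both the advance drawing and the idea of expressing the influenced set as a union. Chen et al. [3] extended that argument to cascades with deadlines. Evaluating the spread exactly is #P-hard [4].

**Friend Recommendation.** Besides [1], the closest work is by D'Angelo et al. [5]. They proved monotonicity and submodularity for new edges that leave a given seed set. Folding acceptance probabilities into edge weights makes their theorem apply here, and theirs is the simplest complete published proof of this statement that we know. Chen et al. [6] built a scalable algorithm on it. Their Lemma 4.1 treats the endpoint of a successful new edge as an extra seed, which is close to our treatment of the first step.

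**Greedy Approximation.** Nemhauser et al. [7] established the ratio $1-\frac1e$ for nonnegative monotone submodular functions. Their theorem is invoked in [1, 2, 5]. We use only the textbook form of their recurrence for maximum coverage (see also [8]), and we prove it in place.

## III. Preliminaries and Problem Formulation

### A. Independent Cascade

Let $G=(V,E)$ be a directed graph with $n$ nodes. Each edge $e_{xy}$ has a weight $w_{xy}\in[0,1]$. We write $N(x)$ for the out-neighbors of $x$ and $N'(x)$ for its in-neighbors.

At step 0, only $v_0$ is influenced. A node $x$ that is first influenced at step $t$ makes one attempt, at step $t+1$, on each uninfluenced $y\in N(x)$. The attempt succeeds with probability $w_{xy}$, independently of everything else. Influenced nodes stay influenced. The cascade stops when a step adds no node, so it is over after $n$ steps.

### B. Problem Formulation

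The candidates form the set $U=V\setminus(\{v_0\}\cup N(v_0))$. When $R\subseteq U$ is recommended, each $u\in R$ independently accepts with probability $f_{v_0u}$. An acceptance creates the edge $e_{v_0u}$ with a given weight $w_{v_0u}$. The cascade then runs on the enlarged graph. In [1],

$$f_{v_0u}=\alpha_u\,\frac{|N(v_0)\cap N'(u)|}{|N(v_0)\cup N'(u)|}+\beta_u, \tag{1}$$

where $\alpha_u,\beta_u\ge0$ and $\alpha_u+\beta_u\le1$. We evaluate Eq. 1 in the input graph, so $f_{v_0u}$ and $w_{v_0u}$ do not depend on $R$. Theorems 2 and 3 allow these numbers to take any values in $[0,1]$.

***Definition** 1:* Let $I(R)$ be the final set of influenced nodes, and let $p_R(v)=\Pr[v\in I(R)]$. The *influence spread* is

$$\sigma(R)=\sum_{v\ne v_0}p_R(v)=\mathbb E|I(R)|-1.$$

Given $1\le k\le|U|$, the *friend recommendation problem* asks for a set $R\subseteq U$ with $|R|\le k$ that maximizes $\sigma(R)$.

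## IV. NP-hardness, Submodularity, and Greedy Approximation

### A. NP-hardness

The reduction uses the set–element graph familiar from [1, 2, 5].

***Theorem** 1:* The friend recommendation problem is NP-hard, even if all weights and acceptance probabilities equal one.

*Proof:* Exact Cover by 3-Sets is NP-complete [9]. Its input is a family of three-element subsets of a $3k$-element set, and it asks whether $k$ of these triples are pairwise disjoint.

Create a node for each element and each triple, with edges from each triple to its three elements. Add $v_0$ and one further node, which is the only friend of $v_0$. Give all existing and potential edges weight one, and set $\alpha_u=0$ and $\beta_u=1$ in Eq. 1. Then

$$\sigma(R)=1+\Big|\bigcup_{u\in R}\big(\{u\}\cup N(u)\big)\Big|.$$

The set $\{u\}\cup N(u)$ has size four for a triple and size one for an element. Hence, for $|R|\le k$, we have $\sigma(R)\ge4k+1$ exactly when $R$ consists of $k$ pairwise disjoint triples. ■

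### B. Submodularity

***Definition** 2:* A function $g$ on the subsets of $U$ is *monotone and submodular* if, for all $R\subseteq R'\subseteq U$ and $u\in U$,

$$g(R\cup\{u\})-g(R)\ \ge\ g(R'\cup\{u\})-g(R')\ \ge\ 0.$$

***Theorem** 2:* In the model of Section III, $p_R(v)$ is monotone and submodular in $R$ for every node $v$. So is $\sigma(R)$.

*Proof:* Each request and each attempt occurs at most once, so we may draw all outcomes before $R$ is chosen. Call an edge of $E$ *successful* if an attempt along it would succeed. Let $X$ be the set of candidates who would accept and on whom the attempt of $v_0$ would succeed. For $S\subseteq V$, define

$$\Gamma(S)=S\cup\{y:\ e_{xy}\in E\text{ is successful for some }x\in S\}.$$

This map does not depend on $R$, and $\Gamma(S\cup T)=\Gamma(S)\cup\Gamma(T)$.

After step 1, the influenced set is $\Gamma(\{v_0\})\cup(R\cap X)$. From then on $v_0$ makes no attempts, so only edges of $E$ are used, and each step turns the influenced set $S$ into $\Gamma(S)$. (The map also lets older nodes act again. This adds nothing, because their successful edges already end in $S$.) Therefore,

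$$I(R)=\Gamma^{n-1}\big(\Gamma(\{v_0\})\cup(R\cap X)\big)=I(\emptyset)\cup\bigcup_{u\in R}C_u, \tag{2}$$

where $C_u=\Gamma^{n-1}(\{u\}\cap X)$ does not depend on $R$. It follows that

$$p_{R\cup\{u\}}(v)-p_R(v)=\Pr[\,v\in C_u\setminus I(R)\,]. \tag{3}$$

The right side is nonnegative. It cannot increase when $R$ grows, since $I(R)$ grows with $R$ by Eq. 2. Summing over $v\ne v_0$ gives the claim for $\sigma$. ■

Intuitively, each candidate $u$ brings a random audience $C_u$ that is settled before any recommendation is made. Recommending $u$ gains the part of this audience that has not yet been reached.

### C. Greedy Approximation

Algorithm 1 is the greedy rule of [1]. Ties may be broken arbitrarily.

> **Algorithm 1** Greedy Recommendation
>
> 1: $R_0\leftarrow\emptyset$;
>
> 2: **for** $i=0,\dots,k-1$ **do**
>
> 3: $\quad$ pick $u\in U\setminus R_i$ with the largest $\sigma(R_i\cup\{u\})$, and set $R_{i+1}\leftarrow R_i\cup\{u\}$;
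>
> 4: **return** $R_k$.

***Theorem** 3:* In the model of Section III, let $R^*$ be an optimal recommendation. If line 3 uses exact values of $\sigma$, then

$$\sigma(R_k)-\sigma(\emptyset)\ \ge\ \Big[1-\big(1-\tfrac1k\big)^k\Big]\big[\sigma(R^*)-\sigma(\emptyset)\big].$$

In particular, $\sigma(R_k)\ge(1-\frac1e)\,\sigma(R^*)$.

*Proof:* Let $\delta_i=\sigma(R^*)-\sigma(R_i)$. By Eq. 2, each node of $I(R^*)\setminus I(R_i)$ lies in $C_u$ for some $u\in R^*$. Thus, for $0\le i<k$,

$$\delta_i\ \le\ \sum_{u\in R^*}\mathbb E\,|C_u\setminus I(R_i)|\ \le\ k\,(\delta_i-\delta_{i+1}). \tag{4}$$

For the second inequality, Eq. 3 shows that the term for $u$ equals $\sigma(R_i\cup\{u\})-\sigma(R_i)$. There are at most $k$ terms, and none exceeds the greedy gain $\delta_i-\delta_{i+1}\ge0$.

Eq. 4 gives $\delta_{i+1}\le(1-\frac1k)\delta_i$. Hence $\delta_k\le(1-\frac1k)^k\delta_0$, which is the first claim. The second follows from $(1-\frac1k)^k\le\frac1e$ and $0\le\delta_0\le\sigma(R^*)$. ■

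## V. Comparison and Scope

### A. Classic Approaches

The proof in [5] has five components:

1. the equivalence between the cascade and reachability along live paths;
2. a lemma on reachability under the insertion of edges;
3. a computation for monotonicity, which matches the live-edge graphs of two different networks;
4. a computation for submodularity, which does so for four networks;
5. the theorem of [7].

Here, Eqs. 2 and 3 replace the first four components, and Eq. 4 replaces the fifth. Section IV relies on no outside result except the NP-completeness of the problem from which we reduce.

A closer competitor is obtained by adapting [2] directly. One proves the live-path characterization, splits each simple path from $v_0$ at its first edge, and takes a union. Compared with that adaptation, our saving is modest. Iterating $\Gamma$ is the cascade rule itself, so neither the characterization nor the splitting is needed. The underlying mechanism is still that of [2], since the powers of $\Gamma$ compute reachability.

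### B. Scope of the Argument

The brevity does not come from having a single seed. For the setting of [5], replace $\{v_0\}$ by the seed set, and replace $R\cap X$ by the endpoints reached through chosen edges that succeed. The proofs of Theorems 2 and 3 are otherwise unchanged. Likewise, replacing $n$ by an integer $\tau\ge1$ in Eq. 2 handles the spread achieved within $\tau$ steps.

It is essential that the new edges leave the seeds. Take three isolated nodes $v_0,a,b$ and two optional edges $e_{v_0a}$ and $e_{ab}$ of weight one. The edge $e_{ab}$ gains nothing by itself, but it gains one node once $e_{v_0a}$ is present. Sheldon et al. [10] describe a similar failure of submodularity.

Finally, [1] also proposes a heuristic estimate of $\sigma$ from a limited number of paths. That estimate is separate from the theorems above, and we make no claim about its accuracy.

## VI. Conclusion

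We have reproved the hardness, submodularity, and greedy guarantee of Zheng and Wu for the independent cascade model with fixed probabilities. Recommendations enter the cascade only in its first step, and all later steps preserve unions. This yields diminishing returns at once. Given exact spread values, a union bound then yields the ratio $1-\frac1e$.
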